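# Solving Congruences Modulo Powers of a Small Prime, in a Fixed Number of Unknowns, with Constant-Depth Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Threshold networks of constant depth and polynomial size can add, multiply and divide. We show that they can also solve systems of polynomial equations modulo $p^k$ in any fixed number of unknowns. They count the solutions exactly and find one if one exists. Their size is polynomial in the prime $p$, the exponent $k$, the degree, the number of equations and the length of the coefficients. No assumption is made on the singularities of the system. The networks are uniform, so they give deterministic polynomial-time algorithms. To our knowledge, no algorithm polynomial in both $k$ and the degree was known, even for one equation in two unknowns modulo $2^k$. With the same restrictions on $p$ and on the number of unknowns, we also decide solvability in the $p$-adic integers.**

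## I. Introduction

Siu and Bruck [1] showed that a few layers of threshold elements, with weights of $O(\log n)$ bits, suffice to multiply and to sort $n$-bit numbers. They proposed harder functions, among them division and square roots, as the next subject of study. These two functions solve the equations $ax=b$ and $x^2=a$. In this paper we ask which equations such a network can solve in general.

The adders and multipliers of a $k$-bit processor work modulo $2^k$. We therefore consider systems

$$f_1(x_1,\dots,x_r)\equiv\cdots\equiv f_m(x_1,\dots,x_r)\equiv0\pmod{p^k},\tag{1}$$

where $p$ is prime and the integer polynomials $f_i$ are part of the input. If $r$ is unbounded, solvability is NP-hard already modulo 2, so we fix $r$. There remain $p^{rk}$ candidates, and the number of solutions can be exponential in $k$.

We shall see that for fixed $r$ and polynomially bounded $p$, the solutions can be counted, and one can be found, with constant delay and polynomial size. The degree may grow with the input. The main step is a criterion that decides whether a $p$-adic ball around a root of a polynomial contains a $p$-adic integer. However small the ball is, the criterion reads only $O(\log n)$ leading bits of each derivative at the root, where $n$ is the input size. This allows us to eliminate an unknown at polynomial cost.

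## II. The Network Model

As in [1], a *neural network* is a feedforward circuit of linear threshold elements with polynomially bounded integer weights. We write $TC^0$ for the functions computed by DLOGTIME-uniform networks of constant depth and polynomial size. Such functions are computable in logarithmic space, and hence in polynomial time. The class is closed under composition and under polynomially many parallel calls.

Polynomials are given by the list of all their coefficients. An input has *size $n\ge2$* if $p$, $k\ge1$, the number of polynomials, their degrees and the bit lengths of their coefficients are all at most $n$. In effect, $p$ and $k$ are written in unary. Depths and implied constants may depend on $r$.

We use two known facts.

**Fact 1** ([3], [4]) *Iterated addition, iterated multiplication, division with remainder and sorting of integers are in $TC^0$.*

**Fact 2** ([5]; for the uniform Boolean form see [6] and [7, Corollary 1]) *The resultant of two integer polynomials in one variable is computable in $TC^0$.*

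By substituting large powers of 2 for variables, we also obtain iterated sums, iterated products and resultants of integer polynomials in any fixed number of variables. Recall that if $h$ has leading coefficient $a$, then

$$\operatorname{Res}_y(h,g)=a^{\deg g}\prod_{h(\beta)=0}g(\beta).$$

Roots are always counted with multiplicity.

The power of $p$ dividing an integer is found by trying all exponents. If $p\nmid A$, we find $u<p$ with $uA\equiv1\pmod p$ by trial, and $u\sum_{i<k}(1-uA)^i$ is the inverse of $A$ modulo $p^k$. Both operations are thus in $TC^0$.

## III. Classical Methods for Solving Congruences

Small constant depths are known for multiplication, division and powering [1], [2]. Jeřábek [8] showed that the complex roots of a polynomial of constant degree can be approximated in $TC^0$.

For congruences, the classical method is Hensel lifting, which extends a solution digit by digit. At a singular solution the lifting branches, and a branch may survive for many digits before it dies.

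For one unknown, this difficulty has been overcome sequentially. The roots can be found and counted in randomized polynomial time [9], [10], and counted in deterministic polynomial time [11], even when $p$ is written in binary.

For several unknowns, the efficient algorithms that we know need further restrictions. Robelle, Rojas and Zhu [12] treat curves of the form $g(x)+h(y)=0$. Chakrabarti and Saxena [13] treat a general polynomial in two unknowns, in time polynomial in $p$ and $k$ when the degree is constant. Chakrabarti, Dwivedi and Saxena [14] solve systems when both $r$ and $k$ are constant. The general $p$-adic methods of Cohen [15] and Denef [16] proceed by induction on the degree and come with no polynomial bound in it.

Several ideas below have earlier sources:

- Eliminating variables and then lifting sample points is the plan of Collins's decomposition of real space [17].
- Roots of derivatives serve as centers of $p$-adic cells in [15] and [16]. Our Lemma 1 is a quantitative counterpart of Thom's lemma, which identifies a real root by the signs of the derivatives [18].
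- Valuations of several polynomials at unknown roots are read from Newton polygons of products in [19].
- The small exponents of Lemma 3 are those of Klivans and Spielman [20].

The new ingredients are the criterion of Lemma 2, with its logarithmic accuracy, and the elimination step built on it.

## IV. Main Results

Let $\mathbb Z_p$ and $\mathbb Q_p$ denote the $p$-adic integers and numbers, and let $\Omega$ be an algebraic closure of $\mathbb Q_p$. Let $v$ be the valuation on $\Omega$, with $v(p)=1$ and $v(0)=\infty$. It is invariant under the automorphisms of $\Omega$ over $\mathbb Q_p$. A nonzero element of degree at most $D$ over $\mathbb Q_p$ has a rational valuation with denominator at most $D$. Integrals are taken with respect to the uniform probability measure on $\mathbb Z_p^r$.

For $z\in\Omega$ and real $e$, put $B(z,e)=\{y\in\Omega: v(y-z)\ge e\}$. Define $g^{[j]}$ by

$$g(y+t)=\sum_j g^{[j]}(y)\,t^j.$$

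If $g$ has integer coefficients, so does $g^{[j]}$. We use two standard properties of the Newton polygon of a nonzero polynomial $g$.

**(N1)** The number of roots of $g$ in $B(z,e)$ is the largest $j$ that minimizes $v(g^{[j]}(z))+je$.

**(N2)** If $g$ is monic, this minimum equals $\sum_{g(\beta)=0}\min(v(z-\beta),e)$.

Our induction computes more than the number of solutions. Given a list $\mathcal F=(f_1,\dots,f_m)$ and a precision $k$, define the *profile* of $a\in\mathbb Z_p^r$ as

$$\pi(a)=\big(\min(v(f_i(a)),k)\big)_{i\le m}.$$

It depends only on $a$ modulo $p^k$. A *table* for $(\mathcal F,k)$ is a list of points of $\mathbb Z^r$, each weighted by a power of $1/p$, in which the total weight of every profile equals its probability in $\mathbb Z_p^r$. We shall construct tables of polynomial length.

### A. Few Digits of the Derivatives Suffice

For a polynomial of degree $D\ge1$, let $\lambda$ be the least integer with $p^\lambda>D$. Then $p^\lambda\le pD$, and $v(s)<\lambda$ for $1\le s\le D$. The first lemma says that on every ball around a root, some derivative is nearly linear and is not much larger than its own variation.

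**Lemma 1** *Let $\alpha\in\Omega$ be a root of $F\in\mathbb Q_p[y]$, of degree $D$, and let $e$ be real. There is $j<D$ such that the expansion $F^{[j]}(\alpha+t)=\sum_i b_it^i$ has $b_1\ne0$ and*

$$v(b_i)+ie>v(b_1)+e\quad(i\ge2),\qquad v(b_0)+2\lambda>v(b_1)+e.\tag{2}$$

*In particular, if $v(\beta-\alpha)=e$, then*

$$v\big(F^{[j]}(\beta)-F^{[j]}(\alpha)\big)=v(b_1)+e<v\big(F^{[j]}(\alpha)\big)+2\lambda.\tag{3}$$

*Proof:* Put $a_i=F^{[i]}(\alpha)$, and choose $s$ minimizing $v(a_s)+s(e-\lambda)$. Then $a_s\neq0$, and $s\ge1$ because $a_0=0$. Take $j=s-1$. We have $b_i=\binom{j+i}{i}a_{j+i}$. Thus $b_1=sa_s$ and $v(b_1)<v(a_s)+\lambda$.

By the choice of $s$, for every $i\ge0$,

$$v(b_i)+ie\ \ge\ v(a_{s+i-1})+ie\ \ge\ v(a_s)+e+(i-1)\lambda.$$

The cases $i\ge2$ and $i=0$ give (2). Setting $t=\beta-\alpha$ gives (3). ∎

For an integer $T\ge0$, define the set of *short numbers*

$$C(T)=\{d\,p^i:\ 0\le d<p^{2\lambda},\ 0\le i\le T\},$$

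where $d$ and $i$ are integers. It has at most $(pD)^2(T+1)$ elements. By keeping $2\lambda$ leading digits, any $c\in\mathbb Z_p$ with $v(c)\le T$ can be *rounded* to some $c'\in C(T)$ with $v(c-c')\ge v(c)+2\lambda$. Zero is rounded to itself.

For a root $\alpha$ of $F$ and $0\le j<D$, put

$$\tau_j(e)=\min_{i\ge1}\Big(v\Big(\tbinom{j+i}{i}F^{[j+i]}(\alpha)\Big)+ie\Big),\qquad \theta_j(e)=\min\Big(\tau_j(e),\ v\big(F^{[j]}(\alpha)\big)+2\lambda\Big).$$

The function $\tau_j$ is finite and strictly increasing. For the index $j$ that Lemma 1 supplies at $e$, we have $\theta_j(e)=\tau_j(e)=v(b_1)+e$.

**Lemma 2** *Let $\alpha$ be a root of a monic $F\in\mathbb Z_p[y]$ of degree $D$. Let $0\le e\le k$ and $T=D(k+1)$. Then $\tau_j(e)\le T$ for all $j<D$, and the following are equivalent.*

*(a) $B(\alpha,e)$ meets $\mathbb Z_p$.*

*(b) For every $j<D$ there is $c_j\in C(T)$ with $v(F^{[j]}(\alpha)-c_j)\ge\theta_j(e)$.*

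*(c) For some $j<D$ and $c\in C(T)$, the polynomial $F^{[j]}-c$ has a root in $B(\alpha,e)\cap\mathbb Z_p$.*

*Proof:* The term $i=D-j$ gives $\tau_j(e)\le v\big(\binom Dj\big)+Dk\le T$. Clearly (c) implies (a).

Assume (a). Take $z\in B(\alpha,e)\cap\mathbb Z_p$ and put $c=F^{[j]}(z)$. Expansion at $\alpha$ gives $v(F^{[j]}(\alpha)-c)\ge\tau_j(e)\ge\theta_j(e)$. If $v(F^{[j]}(\alpha))\ge\theta_j(e)$, take $c_j=0$. Otherwise $v(c)=v(F^{[j]}(\alpha))<T$, and we let $c_j$ be the rounding of $c$. The rounding error has valuation at least $\theta_j(e)$. This proves (b).

Assume (b), and let $\sigma$ be an automorphism of $\Omega$ over $\mathbb Q_p$. It fixes $c_j$ and preserves $v$, so

$$v\big(F^{[j]}(\sigma\alpha)-F^{[j]}(\alpha)\big)\ge\theta_j(e)\qquad\text{for all }j<D.\tag{4}$$

Suppose that $e'=v(\sigma\alpha-\alpha)<e$, and apply Lemma 1 at $e'$. For the resulting $j$, the left side of (4) equals $\tau_j(e')$. This is smaller than $\tau_j(e)$, and by (3) it is smaller than $v(F^{[j]}(\alpha))+2\lambda$. That contradicts (4). Hence every $\sigma$ maps $B(\alpha,e)$ to itself.

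Now apply Lemma 1 at $e$. For the resulting $j$, condition (b) reads $v(b_0-c_j)\ge v(b_1)+e$. By (2) and (N1), $F^{[j]}-c_j$ has exactly one root in $B(\alpha,e)$. Every $\sigma$ fixes this root, so it lies in $\mathbb Q_p$. It lies in $\mathbb Z_p$ because $v(\alpha)\ge0$ and $e\ge0$. ∎

We also need to compress a vector of valuations into one number, using small exponents.

**Lemma 3** *Let $q>MS^2$ be prime. For $0\le u<q$, let $w_u\in\{0,\dots,q-1\}^M$ be $(1,u,\dots,u^{M-1})$ reduced modulo $q$. For any set of at most $S$ vectors in $\mathbb R^M$, there is a $u$ such that their inner products with $w_u$ are distinct.*

*Proof:* Any $M$ of the $w_u$ have a nonzero Vandermonde determinant modulo $q$, so they are independent over $\mathbb R$. Each nonzero difference of two given vectors is therefore orthogonal to fewer than $M$ of them. There are fewer than $S^2$ such differences. ∎

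We always take the least such $q$, which is at most $2MS^2$.

### B. One Unknown

We first find $p$-adic roots without any lifting. For each root in $\mathbb Z_p$, we construct a polynomial that is far smaller there than at every other root. A weighted average of all the roots then reveals that root, as in Bernoulli's classical method.

**Lemma 4** *Given $p$, $k$ and a nonconstant $h\in\mathbb Z[y]$, of size $n$, one can compute in $TC^0$ a list of integers that includes the residue modulo $p^k$ of every root of $h$ in $\mathbb Z_p$.*

*Proof:* Let $D=\deg h$, and let $\beta$ range over the roots of $h$ in $\Omega$. For $g\in\mathbb Z[y]$, the number $g(\beta)$ is a root of the nonzero integer polynomial $\operatorname{Res}_y(h,Z-g)$. If $g(\beta)\ne0$, the Newton polygon bounds $|v(g(\beta))|$ by the largest bit length of a coefficient of that polynomial. This is $n^{O(1)}$ when $g$ has size $n^{O(1)}$.

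We can therefore fix a power $T$ of $n$ that bounds all finite values $|v(\beta)|$ and $|v(h^{[j]}(\beta))|$. We then fix a power $T'$ of $n$ that exceeds all finite values $v(h^{[j]}(\beta)-c)$ with $c\in C(T)$. Let $g_1,\dots,g_M$ be the polynomials

$$h^{[j]}-c+p^{T'}\qquad(0\le j<D,\ c\in C(T)).$$

Put $V(\beta)=(v(g_s(\beta)))_{s\le M}$. Its entries are the values $v(h^{[j]}(\beta)-c)$, with $\infty$ replaced by $T'$.

Fix a root $\alpha\in\mathbb Z_p$. For $\beta\ne\alpha$, take $j$ as in (3), and round $h^{[j]}(\alpha)$ to $c\in C(T)$. Then $v(h^{[j]}(\beta)-c)<v(h^{[j]}(\alpha)-c)$, so $V(\beta)\ne V(\alpha)$. By Lemma 3 with $S=D$, there is a $u$ for which

$$G=\prod_s g_s^{\,w_{u,s}}$$

satisfies $v(G(\beta))\ne v(G(\alpha))$ for all $\beta\ne\alpha$.

The number $\ell=v(G(\alpha))$ is an integer between $0$ and $qMT'$. Two integers $d$ with $0<d<2p$ satisfy $v(G(\alpha)-dp^\ell)\ge\ell+1$. Choose one with $dp^\ell\ne G(\alpha)$. For $\beta\ne\alpha$ we have

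$$v(G(\beta)-dp^\ell)=\min(v(G(\beta)),\ell)\le\ell.$$

Put $N=k+T+\lambda$ and $W=(G-dp^\ell)^N$. Then $W$ vanishes at no root of $h$, and $v(W(\alpha)/W(\beta))\ge N$ for $\beta\ne\alpha$.

Let $A_0$ and $A_1$ be the coefficients of the monomials $Z$ and $U$ in $\operatorname{Res}_y(h,\,W+Z+Uy)$. Up to a common nonzero factor, they equal $\sum_\beta1/W(\beta)$ and $\sum_\beta\beta/W(\beta)$. If $\mu$ is the multiplicity of $\alpha$, then

$$\frac{A_1}{A_0}-\alpha=\frac{\sum_{\beta\ne\alpha}(\beta-\alpha)\,W(\alpha)/W(\beta)}{\mu+\sum_{\beta\ne\alpha}W(\alpha)/W(\beta)}.$$

The denominator has valuation $v(\mu)<\lambda$, which also shows that $A_0\neq0$. The numerator has valuation at least $N-T$. Hence $A_1/A_0\equiv\alpha\pmod{p^k}$.

The network tries all triples $(u,\ell,d)$ in parallel. Whenever $A_0\ne0$ and $v(A_1/A_0)\ge0$, it outputs $A_1/A_0$ modulo $p^k$. There are $n^{O(1)}$ triples and all the polynomials have size $n^{O(1)}$, so Facts 1 and 2 apply. ∎

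From now on we write $y$ for the last unknown. We *prepare* an input of size $n$ by adding $(y^p-y)^n$ to each $f_i$. This term vanishes modulo $p^k$ on $\mathbb Z_p$, so no profile changes. Since $pn>\deg f_i$, each $f_i$ becomes monic in $y$. For a prepared list we put

$$F=f_1\cdots f_m,\qquad D=\deg_yF,\qquad T=D(k+1).$$

**Lemma 5** *For inputs of size $n$ in one unknown, a table is computable in $TC^0$.*

*Proof:* Prepare the list. Apply Lemma 4 to every $F^{[j]}-c$ with $j<D$ and $c\in C(T)$. Let $Y$ consist of $0$ and all the outputs. Call a residue class $z+p^e\mathbb Z_p$ *marked* if $0\le e<k$ and the class meets $Y$. The marked classes form a tree with root $\mathbb Z_p$ and at most $k|Y|$ nodes. Each has $p$ children, which are classes modulo $p^{e+1}$. The unmarked children partition $\mathbb Z_p$.

We claim that the profile is constant on each unmarked child $z+p^e\mathbb Z_p$. This is clear if $e=k$, so let $e<k$. If $B(z,e)$ contained a root of $F$, Lemma 2 would give a root of some $F^{[j]}-c$ in the class, and the class would be marked. Thus $v(z-\beta)<e$ for every root $\beta$ of $F$. It follows that $v(y-\beta)=v(z-\beta)$ throughout the class, which proves the claim.

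The network outputs the least nonnegative element of each unmarked child, with weight $p^{-e}$. ∎

### C. Eliminating an Unknown

Let $\mathcal F$ be a prepared list in the unknowns $x=(x_1,\dots,x_{r-1})$ and $y$. The *fiber distribution* at $a\in\mathbb Z_p^{r-1}$ is the distribution of $\pi(a,y)$ for uniform $y\in\mathbb Z_p$. We want polynomials in $x$ whose profile determines it.

Let $h_1,\dots,h_M\in\mathbb Z[x,y]$ be the polynomials

$$F^{[j]}-c\quad(0\le j\le D,\ c\in C(T))\qquad\text{and}\qquad f_i^{[j]}\quad(i\le m,\ 0\le j\le D),$$

where derivatives are taken in $y$. The *type* of a root $\alpha\in\Omega$ of $F(a,y)$ is the vector

$$\big(\min(v(h_s(a,\alpha)),T)\big)_{s\le M}.$$

Since $F$ is monic, $v(\alpha)\ge0$, and the type lies in $[0,T]^M$.

**Lemma 6** *The fiber distribution at $a$ depends only on the multiset of types of the $D$ roots of $F(a,y)$.*

*Proof:* We omit $a$ from the notation. For $v(z)\ge0$ and $0\le e\le k$, let $P(z,e)$ be the vector whose $i$th entry is

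$$\min\Big(k,\ \min_j\big(v(f_i^{[j]}(z))+je\big)\Big)=\min\Big(k,\sum_{f_i(\beta)=0}\min(v(z-\beta),e)\Big).\tag{5}$$

The two sides agree by (N2). For $y\in\mathbb Z_p$ we have $P(y,0)=0$ and $P(y,k)=\pi(y)$.

For a root $\alpha$ of $F$, let $\nu(\alpha,e)$ be the number of roots of $F$ in $B(\alpha,e)$. Let $\rho(\alpha,e)$ be the measure of $B(\alpha,e)\cap\mathbb Z_p$. For $0\le e\le k$, the type of $\alpha$ determines each of the following.

- It determines $P(\alpha,e)$, by the left side of (5) and $T\ge k$.
- It determines $\nu(\alpha,e)$, by (N1), since the minimum there is at most $De<T$.
- It determines $\rho(\alpha,e)$. This measure is $p^{-\lceil e\rceil}$ if the ball meets $\mathbb Z_p$, and $0$ otherwise. Since $\tau_j(e)\le T$, valuations truncated at $T$ determine $\tau_j(e)$, $\theta_j(e)$ and the truth of Lemma 2(b).

Let $0=e_0<e_1<\dots<e_L=k$ be all rationals in $[0,k]$ with denominator at most $D$. For any function $\phi:\mathbb R^m\to\mathbb R$, put

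$$\Delta_s(z)=\phi(P(z,e_s))-\phi(P(z,e_{s-1})).$$

Then $\phi(\pi(y))=\phi(0)+\sum_{s=1}^L\Delta_s(y)$ for $y\in\mathbb Z_p$.

Suppose that $B(y,e_s)$ contains no root of $F$. Each $v(y-\beta)$ then has denominator at most $D$ and is less than $e_s$, so it is at most $e_{s-1}$. By (5), $\Delta_s(y)=0$. If instead $B(y,e_s)$ contains a root $\alpha$, then it equals $B(\alpha,e_s)$, and (5) gives $\Delta_s(y)=\Delta_s(\alpha)$. In both cases,

$$\Delta_s(y)=\sum_{\substack{F(\alpha)=0\\ y\in B(\alpha,e_s)}}\frac{\Delta_s(\alpha)}{\nu(\alpha,e_s)}.$$

Integrating over $y$, we obtain

$$\int\phi(\pi(y))\,dy=\phi(0)+\sum_{F(\alpha)=0}\ \sum_{s=1}^{L}\frac{\rho(\alpha,e_s)\,\Delta_s(\alpha)}{\nu(\alpha,e_s)}.$$

The inner sum depends only on the type of $\alpha$. Since $\phi$ is arbitrary, the lemma follows. ∎

The multiset of types is symmetric in the roots, and we can recover it from resultants.

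**Lemma 7** *Fix $r\ge2$. From $(\mathcal F,k)$ of size $n$ in $r$ unknowns, one can compute in $TC^0$ a pair $(\mathcal G,k')$ of size $n^{O(1)}$ in $r-1$ unknowns with the following property. Any two points of $\mathbb Z_p^{r-1}$ with the same profile for $(\mathcal G,k')$ have the same fiber distribution for $(\mathcal F,k)$.*

*Proof:* Prepare $\mathcal F$, and take $q$ and $w_u$ from Lemma 3 with $S=2D$. For $0\le u<q$, put

$$R_u(x,Z,U)=\operatorname{Res}_y\Big(F,\ Z-\prod_{s=1}^M\big(h_s+p^TU\big)^{w_{u,s}}\Big).$$

Let $\mathcal G$ list the coefficients of all the $R_u$ with respect to $Z$ and $U$. They lie in $\mathbb Z[x]$. Put $k'=DqMT$. The numbers $D,q,M,T$ are $n^{O(1)}$, so the size bound and the $TC^0$ bound follow from Facts 1 and 2.

Since $F$ is monic in $y$, for every $a\in\mathbb Z_p^{r-1}$ we have

$$R_u(a,Z,U)=\prod_{F(a,\alpha)=0}\Big(Z-\prod_s\big(h_s(a,\alpha)+p^TU\big)^{w_{u,s}}\Big).$$

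Extend $v$ to $\Omega(U)$ by giving a polynomial in $U$ the least valuation of its coefficients. This is a valuation by Gauss's lemma, and

$$v\big(h_s(a,\alpha)+p^TU\big)=\min\big(v(h_s(a,\alpha)),T\big).$$

Hence the valuations of the $D$ roots of $R_u(a,Z,U)$, as a polynomial in $Z$, are the inner products of $w_u$ with the $D$ types.

These inner products lie in $[0,qMT)$, and $R_u$ is monic in $Z$. Its Newton polygon therefore lies strictly below height $k'$, and is unchanged if the valuations of the coefficients are truncated at $k'$. So the profile of $a$ for $(\mathcal G,k')$ determines the multiset of inner products, for every $u$.

Now let $a$ and $a'$ have the same profile. Together they have at most $2D$ distinct types, and by Lemma 3 some $w_u$ separates all of them. For this $u$, equality of the multisets of inner products implies equality of the multisets of types. Lemma 6 completes the proof. ∎

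### D. Counting and Finding Solutions

We now combine the elimination step with the construction for one unknown.

**Theorem 1** *For every fixed $r$, a table for an input of size $n$ in $r$ unknowns is computable in $TC^0$. In particular, only $n^{O(1)}$ distinct profiles occur.*

*Proof:* We use induction on $r$. The case $r=1$ is Lemma 5. For $r\ge2$, compute $(\mathcal G,k')$ by Lemma 7. Then compute a table for it, with points $a$ and weights $\omega_a$. For all these $a$ in parallel, apply Lemma 5 to the polynomials $f_i(a,y)$ with precision $k$. This gives points $b$ with weights $\omega_{a,b}$. Output the points $(a,b)$ with weights $\omega_a\omega_{a,b}$.

Let $\phi$ be any function on profiles, and put $I(x)=\int\phi(\pi(x,y))\,dy$. By Lemma 7, $I(x)$ depends only on the profile of $x$ for $(\mathcal G,k')$. Hence

$$\int I(x)\,dx=\sum_a\omega_aI(a)=\sum_{a,b}\omega_a\omega_{a,b}\,\phi(\pi(a,b)),$$

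so the output is a table. The whole construction has $O(r)$ stages, each in $TC^0$.

A profile that occurs does so on a full residue class modulo $p^k$. It therefore has positive probability and appears in the table. ∎

The solutions of (1) are the residue classes with profile $(k,\dots,k)$. Their number is $p^{rk}$ times the total weight of this profile, and any listed point with this profile is a solution. This proves our main result.

**Theorem 2** *Fix $r$. Given a prime $p$ and an exponent $k$ in unary, and densely written polynomials $f_1,\dots,f_m\in\mathbb Z[x_1,\dots,x_r]$, a uniform neural network of constant depth and polynomial size computes the exact number of solutions of (1). It also outputs a solution if one exists. In particular, both tasks can be done in deterministic polynomial time.*

### E. Extensions to Quantifiers and to $p$-adic Solutions

The same construction handles quantifiers. For example, it counts the distinct values that a polynomial map takes modulo $p^k$, when the numbers of its arguments and components are fixed.

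**Theorem 3** *Fix $0\le s\le r$, and let the input be as in Theorem 2. Let $\psi$ be a given formula in disjunctive normal form whose atoms are the congruences $f_i\equiv0\pmod{p^k}$, and let each $Q_i$ be $\exists$ or $\forall$. Then the number of tuples $(x_1,\dots,x_s)$ over $\mathbb Z/p^k\mathbb Z$ satisfying $Q_{s+1}x_{s+1}\cdots Q_rx_r\,\psi$ is computable in $TC^0$.*

*Proof:* Since $\psi$ depends only on residues modulo $p^k$, the variables may range over $\mathbb Z_p$. The proof of Theorem 1 produces, for each $i\le r$, a list in $i$ unknowns and a table for it. The table points form a tree, with the empty point at its root. The children of a point $a$ at level $i$ realize all the level-$(i+1)$ profiles in the fiber over $a$.

By downward induction on $i$, the truth of the subformula with free variables $x_1,\dots,x_i$ depends only on their level-$i$ profile. Indeed, by Lemma 7 that profile determines which level-$(i+1)$ profiles occur in the fiber. Each quantifier can thus be evaluated by an AND or an OR over the children. The answer is $p^{sk}$ times the total weight of the level-$s$ points at which the formula holds. ∎

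To pass from congruences to exact equations, we use Chistov's sharpening of a theorem of Birch and McCann [21]. For fixed $r$, his bound takes the following form.

**Fact 3** ([22]) *For every $r$ there is an integer $c$ such that, for every prime $p$, a system of integer polynomial equations in $r$ unknowns, with degrees and coefficient lengths at most $n$ (where $n\ge2$), has a solution in $\mathbb Z_p^r$ if and only if it has one modulo $p^{n^c}$.*

**Theorem 4** *For a fixed number of unknowns, densely written integer polynomials, and $p$ and $k$ in unary, the following problems are in $TC^0$:*

*(a) deciding whether a system of equations has a solution over $\mathbb Z_p$;*

*(b) deciding whether a homogeneous system has a nonzero solution over $\mathbb Q_p$;*

*(c) listing exactly the residues modulo $p^k$ of the roots in $\mathbb Z_p$ of a nonconstant $h\in\mathbb Z[y]$.*

*Proof:* For (a), apply Theorem 2 with exponent $n^c$. For (b), a nonzero solution can be scaled so that one coordinate is $1$ and the others lie in $\mathbb Z_p$. Apply (a) to each choice of that coordinate. For (c), use (a) to keep those outputs $z$ of Lemma 4 for which $h(z+p^ky)$ has a zero in $\mathbb Z_p$. ∎

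## V. Conclusion

For a small prime $p$ and a fixed number of unknowns, polynomial systems modulo $p^k$ can be solved, and their solutions counted, by the same kind of network that multiplies two numbers. The class $TC^0$ is the right one for this problem, since solving $x\equiv ab\pmod{2^{2n}}$ multiplies two $n$-bit numbers. Order comparisons cannot be added freely: solving $xy\equiv N\pmod{2^{2n}}$ with $1<x,y<2^n$ would factor the $n$-bit number $N$.

Our results have three limitations. The depth and the exponent of the size grow with $r$, and the networks are much deeper than the four layers of [1]. The size is polynomial in $p$ rather than in $\log p$. Finally, Theorem 2 gives polynomially many terms of the generating series of the solution counts, but we have not shown how to obtain Igusa's zeta function in closed form within the same bounds.
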